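# On the Worst-Case Bit-Width of Rounded Naive Bayes Classifiers with Non-Extreme Probabilities: A Jump When Features Outnumber Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to an additive constant, how many bits are needed in the worst case when the log parameters of a learned naive Bayes classifier are rounded to the nearest fixed-point number. We assume two equiprobable classes, $L$ conditionally independent features with probabilities bounded away from zero, a uniform prior, and $N$ training samples per class, with $L\le N^3$. For a fixed tolerance on the classification rate, the bit-width is $\log_2L$ up to $L=\sqrt N$. It then stays near $\frac12\log_2N$ while $L\ll N$. When $L$ crosses a constant-factor window around $N$, it asymptotically doubles, and beyond this window it equals $\frac56\log_2N+\frac16\log_2L$. Below these thresholds, every quantization step admits a distribution on which rounding reduces the classification rate from nearly one to at most about one half. The jump is caused by a resonance between the integer counts and the quantizer grid. Stochastic rounding removes it, and analyses based on posterior samples do not detect it.**

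***Index Terms*—Bayesian network classifiers, quantization, sample size, lower bounds, lattice points**

## I. Introduction

Bayesian network classifiers (BNCs) [2] classify by adding up stored log probabilities. This makes them attractive for embedded hardware, where the cost depends on the number $B$ of bits per parameter. Sensitivity analysis suggests that few bits suffice if the probabilities are not extreme [3].

Tschiatschek and Pernkopf [1], extending [4], bound the classification rate (CR) of BNCs whose parameters are learned in full precision and then rounded. With $L$ features, the quantization penalty in their worst-case bound becomes negligible at about $\log_2L$ bits. If rounding errors are assumed to be uniform and independent, this happens at $\frac12\log_2L$ bits. They point out that this assumption can fail in a way that depends on the sample size, and they model the errors through the posterior distribution of the parameters instead. They do not determine how many bits a given sample size requires.

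Other work optimizes the integer parameters instead of rounding them, for BNCs [5], [6] and for general threshold functions [7]. The description length principle suggests a precision of $\frac12\log_2N$ bits for a parameter estimated from $N$ samples [8]. The theory of rounded continuous variables [9], [10] points the same way, because the rounding bias decays very quickly once the step is below the standard deviation. Rounding of variables on an equally spaced grid is treated in [11], [12]. Logarithms of counts are neither continuous nor equally spaced. To analyze them we borrow from lattice point counting, namely van der Corput's estimate [13] and the special role of rational slopes [14]. Lower bounds for related sums over long intervals appear in [15].

In this paper, we consider naive Bayes (NB) distributions with two equiprobable classes and probabilities bounded away from zero. The parameters are learned with a uniform prior from $N$ samples per class. Define

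$$
D=\begin{cases}
L, & L\le\sqrt N,\\
\sqrt{N\ln(eL/\sqrt N)}, & \sqrt N<L\le N,\\
N^{5/6}L^{1/6}, & N<L\le N^3.
\end{cases}\tag{1}
$$

Our main results hold for large $L$ and $N$ with $L\le N^3$, outside a constant-factor window around $L=N$:

- With $\log_2D+O(1)$ bits, rounding loses at most a prescribed $\varepsilon$ in CR (Theorem 1).
- This is optimal. For every step that is coarser by a sufficient constant factor, there is a distribution on which the CR falls from at least $1-\varepsilon$ to at most $\frac12+\varepsilon$ (Theorem 2). In particular, the bit-width jumps across the window from $(\frac12+o(1))\log_2N$ to $\log_2N+O(1)$.
- Beyond the window, stochastic rounding needs only $\frac12\log_2N+O(1)$ bits. On the distributions of Theorem 2, a rounded posterior sample succeeds from $\frac12\log_2(N\ln N)+O(1)$ bits on, although the rounded point estimate fails (Theorem 3).

The sufficiency of $\log_2L$ bits is essentially the worst-case argument of [1]. To our knowledge, the dependence on $N$, including the jump, is new.

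Section II introduces the model. Section III analyzes the rounding bias and proves the matching bounds. Section IV treats randomized parameters, and Section V concludes.

## II. Background

### A. Probabilistic Classification

Fix $0<\theta\le1/50$. Let $\mathcal P_L$ be the set of distributions of $(C,X_1,\dots,X_L)$ in which $C$ is uniform on $\{1,2\}$, the features are independent given $C$, and

$$p^i_{j|c}:=\mathrm P(X_i=j\mid C=c)\ge\theta\quad\text{for all }i,j,c.$$

Each feature has between $2$ and $1/\theta$ values. The CR of a learned classifier is the probability that it labels a fresh sample correctly, averaged over the training set.

The symbols $O(\cdot)$, $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $\theta$, as do $\gamma,\gamma'>0$. Additive constants in bit-widths may also depend on $\varepsilon$. We always assume that $N$ exceeds a sufficiently large constant.

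### B. Learning Naive Bayes Classifiers

The training set contains $N$ independent samples from each class. Consider a table entry with true probability $p\in[\theta,1-\theta]$, belonging to a feature with $A$ values. Its count is $n\sim\mathrm{Bin}(N,p)$. Put $M=N+A-1$. Under the uniform Dirichlet prior, the entry has posterior $\mathrm{Beta}(n+1,M-n)$. The maximum a-posteriori (MAP) log parameter is [1, Eq. (20)]

$$\hat w=\ln\frac{n+1}{M}.\tag{2}$$

The class priors are known and cancel. The full-precision classifier chooses class 1 if and only if

$$Z=\sum_{i=1}^L\big(\hat w^i_{X_i|1}-\hat w^i_{X_i|2}\big)\ge0 .$$

We denote its CR by $\mathrm{CR}_0$. Given $C$, the $L$ summands are independent. Let

$$\delta^2=\sum_{i,j}\big(p^i_{j|1}-p^i_{j|2}\big)^2,\qquad v=\max\{1,\sqrt{L/N}\},\qquad\rho=\sqrt{v/L}.\tag{3}$$

The next lemma expresses the familiar competition between the signal $\delta^2$ and the accumulated noise $v$, cf. [16].

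**Lemma 1.** *Let $L\le N^3$ and condition on $C=1$.*

*(a) $\mathbb E|Z|\lesssim\delta^2+v$.*

*(b) If $\delta^2\ge Tv$, and $R$ is any random variable with $|\mathbb ER|\le\delta\sqrt v$ and $\operatorname{Var}R\le v^2$, then $\mathrm P(Z+R\le0)\lesssim1/T$.*

*(c) If $L\ge N$, then $\mathrm P(|Z|\le tv)\lesssim t+L^{-1/2}$ for all $t>0$.*

*Given $C=2$, the same holds for $-Z$.*

*Proof:* Taylor expansion on the event $n\ge Np/2$, whose complement has exponentially small probability, gives

$$\hat w=\ln p+\frac{n-Np}{Np}+\xi,\qquad(\mathbb E|\xi|^3)^{1/3}=O(1/N).\tag{4}$$

Let $\mu(p)=\mathbb E\hat w$ and $n'\sim\mathrm{Bin}(N-1,p)$. Since $N\,\mathbb E[1/(n'+1)]=(1-(1-p)^N)/p$,

$$\mu'(p)=N\,\mathbb E\ln\frac{n'+2}{n'+1}=\frac1p+O(1/N).$$

By Cauchy–Schwarz, $\mathbb EZ=\mathrm{KL}+O(\delta\sqrt L/N)$, where $\mathrm{KL}\asymp\delta^2$ is the Kullback–Leibler divergence between the two class-conditional distributions. The assumption $L\le N^3$ gives $\sqrt L/N\le\sqrt v$. Adding the second moments of the summands gives $\operatorname{Var}Z\lesssim\delta^2+L/N$. This proves (a).

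For large $T$ we obtain $\mathbb E(Z+R)\gtrsim\delta^2$. Chebyshev's inequality then bounds the probability in (b) by $O((\delta^2+v^2)/\delta^4)=O(1/T)$. For bounded $T$, (b) is trivial.

For (c), condition on the test sample. By (4), $Z$ is then a sum of $2L$ independent terms with variances $\asymp1/N$ and third absolute central moments $O(N^{-3/2})$. The Berry–Esseen theorem gives the claim. ∎

## III. Bit-Width Bounds

### A. Setting

With $B$ bits and scale factor $S$, the quantization step is $\Delta=S2^{-B}$. We round to the nearest grid point, as in [1, Eq. (16)]:

$$\mathcal Q(w)=\Delta\lfloor w/\Delta+1/2\rfloor.\tag{5}$$

We do not analyze the variant [1, Eq. (22)], which chooses between the two neighboring grid points by posterior mass. The step is fixed before the data are seen, and $\mathrm{CR}_\Delta$ denotes the CR with parameters $\mathcal Q(\hat w)$.

The choice $S=2\ln(2/\theta)$ avoids overflow except with probability $O(Le^{-\gamma N})$. Conversely, any scale factor that covers the range of the parameters satisfies $S\gtrsim1$. We therefore state all results in terms of $\Delta$. A step $\Delta\le1$ costs $\log_2(1/\Delta)+O(1)$ bits.

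Write the rounded score as $Z+R$, and define the *rounding bias* $b(p)=\mathbb E[\mathcal Q(\hat w)-\hat w]$. We suppress its dependence on $A$. Given $C=c$, the variable $R$ is a sum of $L$ independent terms of magnitude at most $\Delta$, so

$$\mathbb ER=\sum_{i,j}p^i_{j|c}\big(b(p^i_{j|1})-b(p^i_{j|2})\big),\qquad\operatorname{Var}R\le L\Delta^2.\tag{6}$$

### B. On the Rounding Bias

Let $\psi(y)=y-\lfloor y\rfloor-\frac12$ and $f(x)=\Delta^{-1}\ln(x/M)+\frac12$. With $P_n$ denoting the binomial probabilities,

$$b(p)=-\Delta\sum_nP_n\,\psi(f(n+1)).\tag{7}$$

We split this sum into a continuous part and a lattice part.

Let $G$ be standard normal, let $\sigma^2=(1-p)/(Np)$, and let $g$ be the density of $Mp\,e^{\sigma G}$. Both $g(x)$ and $g(x)/x$ are unimodal, with maxima $O(N^{-1/2})$ and $O(N^{-3/2})$, respectively. Put $z=(n-Np)/\sqrt{Np(1-p)}$. For $|z|\le\ln N$, Stirling's formula and Taylor expansion show that both $P_n$ and $g(n+1)$ equal

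$$\frac{e^{-z^2/2}}{\sqrt{2\pi Np(1-p)}}\Big(1+O\Big(\frac{1+|z|^3}{\sqrt N}\Big)\Big).$$

Outside this range both sum to $O(1/N)$. Hence

$$b(p)=-\Delta\sum_{x\ge1}g(x)\psi(f(x))+O(\Delta N^{-1/2}).\tag{8}$$

The corresponding integral is the rounding bias of the Gaussian variable $\ln p+\sigma G$. The Fourier series of $\psi$ gives the classical formula [9], [10]

$$\bar b(p):=-\Delta\int g\,\psi(f)\,dx=\frac\Delta\pi\sum_{\ell\ge1}\frac{(-1)^\ell}{\ell}\,e^{-2\pi^2\ell^2\sigma^2/\Delta^2}\sin\frac{2\pi\ell\ln p}{\Delta}.\tag{9}$$

Apply Euler's summation formula $\sum h(x)-\int h\,dx=\int\psi_-\,dh$ to $h=g\,\psi(f)$, where $\psi_-$ is the left-continuous version of $\psi$. The function $h$ jumps by $-g(x_m)$ at the points $x_m=Me^{(m-1/2)\Delta}$, $m\in\mathbb Z$, where $f(x_m)=m$. Elsewhere $h'=g'\psi(f)+g/(\Delta x)$. The first term of $h'$ contributes $O(N^{-1/2})$. The second contributes $O(N^{-3/2}/\Delta)$ after integration by parts, since $\psi$ has a bounded primitive. With $\mathcal E=\Delta N^{-1/2}+N^{-3/2}$, we obtain

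$$b(p)=\bar b(p)+\Delta\sum_mg(x_m)\psi_-(x_m)+O(\mathcal E).\tag{10}$$

By unimodality, the total weight in the lattice part is

$$\Delta\sum_mg(x_m)=\int\frac{g(x)}x\,dx+O(\Delta N^{-1/2})=\frac1{Np}+O(\mathcal E).\tag{11}$$

**Lemma 2** (Upper Bounds on the Bias)**.** *For all $\Delta>0$ and $p\in[\theta,1-\theta]$,*

$$|b(p)|\lesssim N^{-1}+\Delta e^{-\gamma/(N\Delta^2)},\tag{12}$$

$$|b'(p)|\lesssim N\Delta^{3/2}+N^{-1/6}\Delta^{2/3}.\tag{13}$$

*Proof:* For $\Delta\ge N^{-1/2}$, (12) follows from $|b|\le\Delta/2$. Otherwise it follows from (9)–(11).

For (13) we use van der Corput's theorem [13]. If $x_1<x_2$ are integers and $f''$ is continuous, monotone and nonzero on $[x_1,x_2]$, then, with an absolute constant,

$$\Big|\sum_{x_1<x\le x_2}\psi(f(x))\Big|\lesssim\int_{x_1}^{x_2}|f''|^{1/3}dx+\max_{[x_1,x_2]}|f''|^{-1/2}.$$

On $[Np/2,N+1]$ we have $|f''|\asymp1/(\Delta N^2)$. So for $n\ge Np/2$, the partial sum of $\psi(f(x))$ between $\lceil Np\rceil$ and $n+1$ is $O((1+|z|)\Lambda)$, where

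$$\Lambda=N^{-1/6}\Delta^{-1/3}+N\Delta^{1/2}\ge1 .$$

Differentiating (7) replaces $P_n$ by $P_n'=P_n\,(n-Np)/(p(1-p))$. For $Np/2\le n\le N$ we have $P_{n+1}/P_n=1+O((1+|z|)/\sqrt N)$, and hence $|P'_{n+1}-P'_n|\lesssim P_n(1+z^2)$. The weights with $n\le Np/2+1$ are exponentially small. Summation by parts gives $|b'(p)|\lesssim\Delta\Lambda\,\mathbb E(1+|z|)^3\lesssim\Delta\Lambda$. ∎

The term $1/N$ in (12) reflects a real effect. If $\Delta=1/100$, for example, consecutive integers near $100$ have logarithms about one step apart. Their rounding errors are then almost equal, and averaging over the count does not cancel them. The next lemma shows that such resonances occur for every step in the relevant range.

For ternary features ($A=3$) and $I=[1/50,1/4]$, let

$$\omega(h)=\max\{|b(p)-b(p')|:\ p,p'\in I,\ |p-p'|\le h\}.$$

Subdividing an interval shows that $\omega(h')\le\lceil h'/h\rceil\,\omega(h)$.

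**Lemma 3** (Resonance)**.** *There is a constant $K_0$ such that*

$$\omega(N^{-1/2})\gtrsim N^{-1}+\Delta e^{-\gamma'/(N\Delta^2)}\qquad\text{if }N^{-1}\le\Delta\le1,\tag{14}$$

$$\omega(N^{-1/2})\gtrsim N^{1/2}\Delta^{3/2}\qquad\text{if }K_0N^{-4/3}\le\Delta\le N^{-1}.\tag{15}$$

*Proof:* We proceed in four steps.

*a) Rational slopes.* Let $\nu>0$ be rational with bounded denominator $k$ in lowest terms. Put $x_*=1/(\nu\Delta)$ and $F(x)=f(x)-\nu x$, so that $F$ is concave with maximum at $x_*$. Suppose that $|Mp-x_*|/\sqrt N$ is bounded. The constants in this step may depend on these two bounds.

For integers $x\equiv r\pmod k$ we have $\psi(f(x))=\psi(F(x)+\nu r)$. On any interval $J$, the function $\psi(F+\nu r)$ has at most $\int_J|F'|+3$ discontinuities. The superlevel sets of $g$ are intervals, so the total variation of $g\,\psi(F+\nu r)$ is

$$O\Big(\max g+\int g\,|F'|\,dx\Big)=O\Big(N^{-1/2}+\frac1\Delta\int g\,\Big|\frac1x-\frac1{x_*}\Big|\,dx\Big)=O(\mathcal E/\Delta).$$

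In (8), we replace the sum over each residue class by $1/k$ times the integral. The error is at most the total variation. Since $\sum_{r=0}^{k-1}\psi(y+\nu r)=\psi(ky)$,

$$b(p)=-\frac\Delta k\int g\,\psi(kF)\,dx+O(\mathcal E).\tag{16}$$

*b) Scaling limits.* Let $\Omega=\min\{N^{-1},N^{1/2}\Delta^{3/2}\}$. We claim that, for some $K_0$,

$$\omega(N^{-1/2})\ge\Omega/K_0\quad\text{if }N\ge K_0\text{ and }K_0N^{-4/3}\le\Delta\le N^{-1/2}/K_0.\tag{17}$$

Otherwise there is a sequence of pairs $(N,\Delta)$ with

$$N\to\infty,\qquad N^{4/3}\Delta\to\infty,\qquad N^{1/2}\Delta\to0,\qquad\omega(N^{-1/2})=o(\Omega).$$

Along this sequence $\mathcal E=o(\Omega)$. Passing to subsequences, we may assume that $N\Delta$ converges in $[0,\infty]$ and that the finitely many phases below converge modulo one.

In each case we choose $x_*$ such that $x_*/M$ tends to an interior point $\bar p$ of $I$. For fixed $a\in\mathbb R$ we take $p=x_*/M+(a+o(1))/\sqrt N$. Under $g$, the variable $u=(x-x_*)/\sqrt N$ then converges to

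$$U_a=a+\sqrt{\bar p(1-\bar p)}\,G,$$

and the densities converge locally uniformly. It suffices to show that $b(p)/\Omega$ tends to a nonconstant function of $a$, since this contradicts $\omega(N^{-1/2})=o(\Omega)$. We use the fact that convolution with a Gaussian is injective on bounded functions. Thus $a\mapsto\mathbb E\,\psi(\alpha+\beta U_a^2)$ is nonconstant whenever $\beta\ne0$.

*Case 1: $N\Delta\to\infty$.* Choose integers $k$ such that $x_*=k/\Delta$ gives $\bar p=1/10$. Because $\Delta=o(N^{-1/2})$, we can choose $p$ with $\ln p\in\Delta\mathbb Z$. Then $\bar b(p)=0$.

Put $\Phi(x)=x-kf(x)$. We have $x_m\equiv\Phi(x_m)\pmod 1$, and $\Phi(x)=\Phi(x_*)+u^2/(2\bar p)+o(1)$ for bounded $u$. Let $\alpha$ be the limit of $\Phi(x_*)$ modulo one. The numbers $\Delta x_mg(x_m)$ are the terms of a Riemann sum for the standard normal density, with mesh $\Delta/\sigma\to0$. Moreover, $N\Delta\sum_m g(x_m)\to1/\bar p$ by (11), so no weight escapes to infinity. Hence (10) gives

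$$Nb(p)\to\bar p^{-1}\,\mathbb E\,\psi\big(\alpha+U_a^2/(2\bar p)\big),$$

which is nonconstant.

*Case 2: $N\Delta\to\lambda\in(0,\infty)$.* Fix a rational $\nu$ with $\bar p=1/(\nu\lambda)$ in the interior of $I$. Let $\alpha$ be the limit of $kF(x_*)$ modulo one. Expanding $F$ at $x_*$ in (16) gives

$$Nb(p)\to-\frac\lambda k\,\mathbb E\,\psi\Big(\alpha-\frac{kU_a^2}{2\lambda\bar p^2}\Big).$$

This is nonconstant, and $N\Omega$ has a positive limit.

*Case 3: $N\Delta\to0$.* Choose odd integers $j$ with $1/(j\Delta M)\to1/10$, and consider the four slopes $\nu=j/2,\ j,\ 2j,\ 4j$. They give $\bar p=1/5,\ 1/10,\ 1/20,\ 1/40$, all interior to $I$.

For each slope, substitute $x=x_*(1+y\sqrt{2\Delta/k})$ in (16), and let $\alpha$ be the limit of $kF(x_*)$ modulo one. For $|y|\le Y$ with $Y$ fixed, we have $u\to0$ and $kF(x)=kF(x_*)-y^2+o(1)$.

For $|y|>Y$, the derivative $F'$ is monotone and $|F'|\gtrsim Y/(N\sqrt\Delta)$. By the second mean value theorem, the integral of $\psi(kF)$ over any interval in this region is $O(N\sqrt\Delta/Y)$. Since $g$ is unimodal, the region contributes $O(\Omega/Y)$ to $b(p)$. Letting $Y\to\infty$, we get

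$$\frac{b(p)}\Omega\to-\frac{\sqrt2\,\bar p}{k^{3/2}}\,\phi_a(0)\,H(\alpha),\qquad H(\alpha):=\lim_{Y\to\infty}\int_{-Y}^Y\psi(\alpha-y^2)\,dy,$$

where $\phi_a$ is the density of $U_a$. This is nonconstant in $a$ unless $H(\alpha)=0$.

*c) The four phases are not all zeros of $H$.* For $0\le\alpha<1$,

$$\psi(\alpha-y^2)=\alpha-y^2-\tfrac12+\#\{m\ge0:\ \alpha+m<y^2\}.$$

Integrating up to $Y=\sqrt J$ with integer $J$ gives

$$\frac{H(\alpha)}2=\lim_{J\to\infty}\Big[\frac23J^{3/2}+\Big(\alpha-\frac12\Big)\sqrt J-\sum_{m=0}^{J-1}\sqrt{\alpha+m}\Big].$$

This is $-\sqrt\alpha$ plus a convex function. Hence $H$ is strictly convex on $[0,1)$ and has at most two zeros modulo one. At $\alpha=0$, the bracket is the error of the trapezoidal rule for $\int_0^J\sqrt t\,dt$. This error is positive and increases with $J$, so $H(0)>0$. Finally, $\psi(t)+\psi(t+\frac12)=\psi(2t)$ implies

$$H(\alpha)+H(\alpha+\tfrac12)=H(2\alpha)/\sqrt2 .$$

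Since $F(x_*)=f(x_*)-1/\Delta$, doubling $\nu$ lowers $F(x_*)$ by $(\ln2)/\Delta$. Let $\tau$ be the limit of this number modulo one. The phases of the four slopes then have the form

$$2(\alpha+\tau),\qquad\alpha,\qquad\alpha-\tau,\qquad\alpha-2\tau .$$

Suppose that all four are zeros of $H$. Two of the last three must coincide, so $2\tau\equiv0$. Thus $H(\alpha)=H(2\alpha)=0$, and therefore $H(\alpha+\frac12)=0$. The zeros of $H$ are then exactly $\alpha$ and $\alpha+\frac12$, and $2\alpha$ is one of them. This forces $\alpha\equiv0$ or $\alpha\equiv\frac12$. In either case $H(0)=0$, a contradiction.

This completes Case 3 and proves (17), and hence (15).

*d) Coarse steps.* Let $N^{-1}\le\Delta\le1$. Choose $p_0\in[1/20,3/20]$ with $\ln p_0\in\Delta(\mathbb Z+\frac12)$, so that $\bar b(p_0)=0$. Put $h=\min\{\Delta/4,10/\sqrt N\}$ and $p_1=p_0e^h\in I$.

If $h=\Delta/4$, the series (9) at $p_1$ alternates, and $\bar b(p_1)\ge\frac{2\Delta}{3\pi}e^{-2\pi^2\sigma^2/\Delta^2}$.

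Otherwise $h\ge2\sigma$, and the event $|\sigma G|\le h$ has probability at least $0.9$. Conditioned on this event, the rounding error of $\ln p_1+\sigma G$ has mean $\Delta/2-h\ge\Delta/4$. So $\bar b(p_1)\ge0.9\,\Delta/4-0.1\,\Delta/2>\Delta/6$.

In both cases, (10) and (11) yield

$$\Delta e^{-\gamma'/(N\Delta^2)}\lesssim\omega(N^{-1/2})+N^{-1}+\Delta N^{-1/2}.$$

If $\Delta\le N^{-1/2}/K_0$, then $\omega(N^{-1/2})\gtrsim N^{-1}$ by (17), and (14) follows. Otherwise the left side is $\gtrsim\Delta$, while the last two terms are $O(\Delta N^{-1/2})$. Then $\omega(N^{-1/2})\gtrsim\Delta$, which again gives (14). ∎

### C. Upper Bound

Call $(L,N)$ *$K$-admissible* if $L,N\ge K$ and either $L\le N/K$ or $KN\le L\le N^3$.

**Theorem 1** (Sufficient Precision)**.** *Let $0<\varepsilon<1/4$, let $K$ be sufficiently large in terms of $\varepsilon$ and $\theta$, and let $(L,N)$ be $K$-admissible. If $\Delta\le1/(KD)$, then every distribution in $\mathcal P_L$ satisfies*

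$$\mathrm{CR}_\Delta\ge\mathrm{CR}_0-\varepsilon .$$

The proof gives more. For $L\le N/K$, the rounded classifier is within $\varepsilon$ of the Bayes rate. For $L\ge KN$, rounding changes the decision with probability at most $\varepsilon$, which is robustness in the sense of [1].

*Proof of Theorem 1:* First let $L\le N/K$, and let $Z^*$ be the true log likelihood ratio. Disagreeing with the Bayes rule at a point costs $\tanh(|Z^*|/2)\le|Z^*|$, and a disagreement requires $|Z^*|\le|Z+R-Z^*|$. The loss relative to the Bayes rate is therefore at most $\mathbb E|Z+R-Z^*|$.

Given the test sample, $Z+R-Z^*$ is a sum of $2L$ independent terms $\pm(\mathcal Q(\hat w)-\ln p)$. By (4), each has mean $\pm b(p)+O(1/N)$ and variance $O(\Delta^2+1/N)$. By (12), the loss is

$$O\Big(L\Delta e^{-\gamma/(N\Delta^2)}+\Delta\sqrt L+\sqrt{L/N}\Big).$$

The last two terms are at most $K^{-1/2}$, since $D\ge\sqrt L$. If $L\le\sqrt N$, the first term is at most $1/K$. Otherwise put $y=eL/\sqrt N$. The first term is then at most $y^{1-\gamma K^2}/K\le1/K$.

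Now let $KN\le L\le N^3$, so that $v=\sqrt{L/N}$ and $\rho=(LN)^{-1/4}$. We have

$$ND^{-3/2}=\rho,\qquad N^{-1/6}D^{-2/3}=\rho\,(L^5/N^{17})^{1/36}\le\rho .$$

Hence $|b'|\lesssim K^{-2/3}\rho$ by (13). For either class, (6) and Cauchy–Schwarz give

$$|\mathbb ER|\lesssim K^{-2/3}\rho\sqrt L\,\delta=K^{-2/3}\delta\sqrt v,\qquad\operatorname{Var}R\le v^2/K^2.\tag{18}$$

If $\delta^2\ge K^{2/3}v$, both classifiers err with probability $O(K^{-2/3})$ by Lemma 1(b). Otherwise $\mathbb E|R|\lesssim K^{-1/3}v$. By Lemma 1(c) and Markov's inequality, the decision then changes with probability at most

$$\mathrm P(|Z|\le K^{-1/6}v)+\mathrm P(|R|\ge K^{-1/6}v)\lesssim K^{-1/6}.$$

Taking $K$ large completes the proof. ∎

### D. Lower Bound

**Theorem 2** (Necessary Precision)**.** *Let $0<\varepsilon<1/4$, let $K$ be sufficiently large in terms of $\varepsilon$ and $\theta$, and let $(L,N)$ be $K$-admissible. For every $\Delta\ge K/D$ there is a distribution in $\mathcal P_L$ with ternary features, depending on $\Delta$, such that*

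$$\mathrm{CR}_0\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{CR}_\Delta\le\tfrac12+\varepsilon .$$

We make two comments before the proof. First, the $\log_2L$ bits of the worst-case analysis in [1] cannot be improved when $L\le\sqrt N$, nor when $L=KN$. At $L=N/K$, however, about half as many suffice. The $\frac12\log_2L$ bits suggested by uniform and independent errors are too few for all admissible $L\ll N^{5/2}$.

Second, the examples carry over to the data-dependent scale factor of [1, Eq. (24)], at the price of one feature with zero probabilities. Append a ternary feature that has the same constant value in both classes. It contributes nothing to the score, but it makes the smallest estimate equal to $-\ln(N+2)$. The smallest permitted scale factor then gives the deterministic step $\ln(N+2)/(2^B-1)$, to which Theorem 2 applies whenever it is at least $K/D$.

*Proof of Theorem 2:* We choose $T$ large in terms of $\varepsilon$, then $\Gamma$ large in terms of $T$ and $\varepsilon$, and finally $K$. Admissibility implies $v/L=\rho^2\le1/K$. Parts a) and b) assume $\Delta\le1$.

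*a) The bias varies quickly.* We show that

$$\omega(\rho)\ge\Gamma\rho(\rho+\Delta).\tag{19}$$

Let $L\le N/K$. Then $\rho=L^{-1/2}\ge N^{-1/2}$ and $\Delta\ge1/N$. With $y=\max\{e,eL/\sqrt N\}$, the assumption $\Delta\ge K/D$ gives

$$N\Delta^2\ge\frac{K^2}{\ln y},\qquad L\Delta\ge\frac{Ky}{e\sqrt{\ln y}}.$$

By (14), $\omega(\rho)\gtrsim\Delta y^{-1/4}$. Therefore $\omega(\rho)/\rho^2\gtrsim K$ and $\omega(\rho)/(\rho\Delta)\gtrsim L^{1/4}$, which proves (19).

Let $L\ge KN$. Then $\rho\le K^{-1/4}N^{-1/2}$, and subdivision gives

$$\kappa:=\omega(\rho)/\rho\ge\tfrac12\sqrt N\,\omega(N^{-1/2}).$$

Since $L\le N^3$, we have $\Delta\ge KN^{-4/3}$. If $\Delta\le1/N$, then $\kappa\gtrsim N\Delta^{3/2}$ by (15). Hence $\kappa/\rho\gtrsim K^{3/2}$ and $\kappa/\Delta\gtrsim N^{1/3}$.

If $\Delta\ge1/N$, then (14) gives $\kappa/\rho\gtrsim K^{1/4}$. With $t=\sqrt N\Delta$, it also gives

$$\kappa/\Delta\gtrsim t^{-1}+\sqrt N\,e^{-\gamma'/t^2}\gtrsim\sqrt{\ln N}.$$

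For the last inequality, either $t^2\le4\gamma'/\ln N$, or the second term is at least $N^{1/4}$. Since $N\ge K$, (19) follows.

*b) The distribution.* Choose $p,p+d\in I$ with $|d|\le\rho$ and $b(p)-b(p+d)=\omega(\rho)$. Since $|b|\le\Delta/2$,

$$\Big|\int_{1/4}^{1/2}\big(b(r)-b(r-d)\big)\,dr\Big|\le\Delta|d| .$$

By continuity, some $r\in[1/4,1/2]$ has $|b(r)-b(r-d)|\le4\Delta\rho$. Let $L_1=\lceil8Tv\rceil\le L/2$, and use the following features:

| Number | Distribution given $C=1$ | Distribution given $C=2$ |
|---|---|---|
| $L_1$ | $(\frac12,\frac14,\frac14)$ | $(\frac14,\frac12,\frac14)$ |
| $L-L_1$ | $(p,\ r,\ 1-p-r)$ | $(p+d,\ r-d,\ 1-p-r)$ |

All probabilities are at least $1/50$. The first group contributes $L_1/8$ to $\delta^2$, and the second contributes at most $2v$. So $Tv\le\delta^2\lesssim Tv$, and Lemma 1(b) with $R=0$ gives $\mathrm{CR}_0\ge1-\varepsilon$.

Now condition on $C=2$. By (6) and (19), each feature in the second group adds at least $\omega(\rho)/50-4\Delta\rho\ge\omega(\rho)/100$ to $\mathbb ER$. Each feature in the first group subtracts at most $1$. Thus

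$$\mathbb ER\ge\frac{L\,\omega(\rho)}{200}-L_1\ge\frac\Gamma{400}\big(v+\Delta\sqrt L\big).$$

On the other hand, Lemma 1(a) and (6) give $\mathbb E|Z+R-\mathbb ER|\lesssim Tv+\Delta\sqrt L$. By Markov's inequality, $\mathrm P(Z+R<0)\lesssim T/\Gamma$. So a sample from class 2 is labeled correctly with probability at most $\varepsilon$, and $\mathrm{CR}_\Delta\le\frac12+\varepsilon$.

*c) Steps $\Delta>1$.* Consider the points $(p,r)\in[1/4,1/3]^2$ for which one of $\ln p$, $\ln r$, $\ln(1-p-r)$ lies within $t$ of $\Delta(\mathbb Z+\frac12)$. They have area $O(t)$, uniformly in $\Delta>1$. For a small absolute constant $t$, choose a point outside this set.

Take $L$ features of the second type above, with $d=t/10$. Then $\delta^2=2Ld^2\ge Tv$, so $\mathrm{CR}_0\ge1-\varepsilon$. Corresponding log probabilities of the two classes lie in the same quantization cell, at distance at least $t/2$ from its boundary. By Hoeffding's inequality, the two rounded tables coincide except with probability $O(Le^{-\gamma N})\le\varepsilon$. When they coincide, the classifier is constant and has CR $\frac12$. ∎

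## IV. Randomized Parameters

We compare rounded MAP parameters with two randomized alternatives.

*Stochastic rounding* [17] moves each $\hat w$ independently to one of its two neighboring grid points, so that its mean is preserved. A *rounded posterior sample* is obtained by drawing each table row independently from its Dirichlet posterior and applying (5) to the logarithms. The bounds in [1] concern this second kind of classifier.

**Theorem 3** (Randomized Parameters)**.** *Let $0<\varepsilon<1/4$, let $K$ be sufficiently large in terms of $\varepsilon$ and $\theta$, and let $N\ge K$ and $KN\le L\le N^3$.*

*(a) If $\Delta\le1/(K\sqrt N)$, then stochastic rounding has expected CR at least $\mathrm{CR}_0-\varepsilon$ on every distribution in $\mathcal P_L$.*

*(b) If $K/D\le\Delta\le1/(K\sqrt{N\ln N})$, then the distribution in Theorem 2 can be chosen so that the rounded posterior sample has expected CR at least $1-\varepsilon$.*

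Part (b) limits what can be gained by tightening the posterior-based bounds. Even an exact evaluation of the CR of the rounded posterior sample can give nearly one, while the rounded MAP classifier is at most $\varepsilon$ better than chance. This happens over a range of at least $(\frac12-o(1))\log_2N$ consecutive bit-widths.

*Proof of Theorem 3:* For (a), we have $\mathbb ER=0$ and $\operatorname{Var}R\le L\Delta^2\le v^2/K^2$. So (18) holds, and the rest of that argument applies unchanged.

For (b), let $W$ be the logarithm of a posterior sample of one entry. Rényi's representation of order statistics [18] states that, given $n$, the variable $-W$ is distributed as $\sum_{l=n+1}^ME_l/l$, with independent standard exponential variables $E_l$. Hence $|\mathbb E[W\mid n]-\hat w|\le1/(n+1)$ and $\operatorname{Var}(W\mid n)\le2/(n+1)$. It follows that

$$\mathbb E(W-\ln p)^2=O(1/N),\qquad\frac d{dp}\mathbb EW=N\,\mathbb E\frac1{n'+1}=\frac1p+O(1/N).$$

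The proof of Lemma 1(b) uses only these two estimates and independence across features. It therefore applies to posterior samples as well.

Except with exponentially small probability, $M-n\ge\theta N/2$. The conditional characteristic function of $W$ then satisfies

$$|\varphi(t)|=\prod_{l=n+1}^M(1+t^2/l^2)^{-1/2}\le(1+t^2/M^2)^{-\theta N/4}.$$

Put $s=32\ln N/(\theta N)\le1$. For large $K$ and all $\ell\ge1$, Bernoulli's inequality gives

$$|\varphi(2\pi\ell/\Delta)|\le(1+\ell^2s)^{-\theta N/4}\le\frac{(1+s)^{-\theta N/8}}{1+\ell^2s\,\theta N/8}\le\frac1{N^2\ell^2}.$$

By the Fourier series of $\psi$, the rounding bias of $W$ is $O(\Delta/N^2)$. Thus $|\mathbb ER|\lesssim L\Delta/N^2\le\Delta v$ and $\operatorname{Var}R\le L\Delta^2\le v^2$. The distribution of Theorem 2 has $\delta^2\ge Tv$, so Lemma 1(b) bounds the error probability by $O(1/T)\le\varepsilon$. ∎

## V. Conclusion and Future Work

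For two-class NB models with non-extreme probabilities and $L\le N^3$, rounding the MAP log parameters to the nearest grid point requires $\log_2D+O(1)$ bits in the worst case, outside a constant-factor window around $L=N$. Sampling noise removes most of the rounding bias, but the integrality of the counts leaves a remainder of order $1/N$. This remainder accumulates to order $L/N$ and overtakes the estimation noise $\sqrt{L/N}$ once features outnumber samples. We have not computed the constants, so these results make no numerical prediction for the benchmarks in [1].

Several questions remain open:

1. We have not determined the loss inside the transition window or the bit-width for $L>N^3$. In the latter range, the bias of the estimator (2) itself is no longer negligible in Lemma 1.
2. Our upper bound does not cover probabilities close to zero or data-dependent scale factors.
3. In tree augmented networks the denominators of the estimates are random as well, which leads to a lattice point problem in one more dimension.
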